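# On the Global Learning Behavior of Adaptive Networks with Submodular Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sayed showed that, when the aggregate cost of a network is strongly convex, every agent follows a centralized gradient recursion to the minimizer. For a non-convex cost, that recursion can stop at a poor local minimum. This work shows that a network can learn the *global* minimum of a smooth submodular aggregate cost, which may have exponentially many local minima, in a number of iterations that does not depend on the dimension. Each agent applies an ordinary consensus or diffusion strategy to a chain of elastically coupled iterates whose two ends are held fixed. The central result is that the cost of this chain has no spurious stationary points. Under quadratic growth with condition number $\kappa$, every agent converges geometrically, from any initial state, to a neighborhood of the global minimizer. Its mean-square error matches the centralized order up to powers of $\kappa$ and logarithms. With exact gradients, relative accuracy $\varepsilon$ requires $\mathrm{poly}(\kappa,\log(1/\varepsilon))$ gradient evaluations. Without quadratic growth, $\mathrm{poly}(1/\varepsilon)$ evaluations suffice. The results hold for all primitive left-stochastic policies, and the individual costs need be neither convex nor submodular.

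## I. INTRODUCTION

An adaptive network is a collection of agents that learn from streaming data and share their estimates with their neighbors. Chen and Sayed [1], [2] asked where such a network converges, under what conditions, how fast, and how accurately. They found that the agents first reach agreement, then follow a centralized reference recursion, and finally settle at a mean-square error (MSE) proportional to the step-size. Their individual costs may be non-convex, provided that one weighted aggregate is strongly convex.

When the aggregate is itself non-convex, following the centralized recursion becomes a limitation, because the network inherits its local minima. Some structure is needed to do better. A narrow well can be hidden in exponentially many places, so no method minimizes all smooth costs efficiently [3].

In this article we answer the four questions of [1] for *submodular* aggregates, that is, costs whose mixed second derivatives are nonpositive. The diagonal of the Hessian may have either sign. We keep the distributed strategies of [1] and change only the vector on which they act. Each agent carries $n$ iterates, arranged in a chain between two opposite corners of a box that contains the solution.

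Our main finding is that this construction turns global minimization into the search for a stationary point. Under quadratic growth, the middle of *every* stationary chain is exponentially close to the global minimizer. Without quadratic growth, the running maxima along *every* stationary chain are nearly optimal on average. Both statements are stable under perturbations, with constants that do not involve the dimension. From them we derive non-asymptotic learning curves under constant step-sizes and gradient noise.

**Notation.** The order $\preceq$, the maximum $\vee$, the minimum $\wedge$, the absolute value $|x|$ and the positive part $x^+$ act entrywise. The norm is Euclidean, and $\partial_m$ is the $m$th partial derivative. Random quantities are boldface. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. The letter $c$ denotes small positive absolute constants.

## II. PROBLEM FORMULATION

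### A. Distributed Strategies

Consider $N$ agents and three left-stochastic matrices $A_1,A_0,A_2$ that respect the network topology. The general strategy of [1], with state $\boldsymbol u_{k,i}$ and update vector $\hat{\boldsymbol g}_{k,i}$, is

$$
\begin{aligned}
\boldsymbol\phi_{k,i-1}&=\sum_l [A_1]_{lk}\,\boldsymbol u_{l,i-1},\\
\boldsymbol\psi_{k,i}&=\sum_l [A_0]_{lk}\,\boldsymbol\phi_{l,i-1}-\mu\,\hat{\boldsymbol g}_{k,i}(\boldsymbol\phi_{k,i-1}),\\
\boldsymbol u_{k,i}&=\sum_l [A_2]_{lk}\,\boldsymbol\psi_{l,i}.
\end{aligned}\tag{1}
$$

It includes consensus and both forms of diffusion. Let $A=A_1A_0A_2$, let $\theta$ be its Perron vector with entries adding up to one, and let $p=A_2\theta$.

At time $i$, the data of agent $k$ provide a noisy version $\hat{\boldsymbol s}_{k,i}(\cdot)$ of a function $s_k:\mathbb R^M\to\mathbb R^M$, typically the gradient of its own cost. Unequal step-sizes are absorbed into $s_k$. The goal is to find a global minimizer $w^o$ of the aggregate cost $J$ defined by

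$$
\nabla J(w)=\sum_{k=1}^N p_k s_k(w). \tag{2}
$$

### B. Chained Update Vectors

Suppose that vectors $a\preceq w^o\preceq b$ are known, and let $R=\|b-a\|$. Fix integers $n,q\ge2$. A *chain* is a vector $u=\mathrm{col}\{u_1,\dots,u_n\}$ with blocks in $\mathbb R^M$, completed by the *anchors* $u_0=a$ and $u_{n+1}=b$. We run (1) on chains, with

$$
[\hat{\boldsymbol g}_{k,i}(u)]_j=\hat{\boldsymbol s}_{k,i}(u_j)-q^2(u_{j+1}-2u_j+u_{j-1}),\qquad 1\le j\le n. \tag{3}
$$

One data sample serves all $n$ blocks. Storage, computation and message length grow by the factor $n$. If $g_k$ denotes the mean of (3), then $\sum_kp_kg_k=\nabla F$, where

$$
F(u)=\sum_{j=1}^nJ(u_j)+\frac{q^2}{2}\sum_{j=1}^{n+1}\|u_j-u_{j-1}\|^2. \tag{4}
$$

The construction can also be read as a choice of topology. For diffusion, it is an instance of (1) on $n$ copies of the network, joined in a line by links of weight $\mu q^2$. Two further agents hold $a$ and $b$ and never update. For $N=1$, it is the plain consensus strategy on a line.

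### C. Relation to Prior Work

For non-convex aggregates, decentralized stochastic-gradient methods are known to reach first-order [4] and second-order [5] stationary points. Their tendency to leave a local minimum is studied in [6]. Global rates are available under the Polyak–Łojasiewicz condition [7], which rules out non-global local minima. Distributed annealing [8] allows such minima, but its guarantee is asymptotic.

Submodular minimization on lattices was developed by Topkis [9]. Bach [10] obtained polynomial-time methods for continuous submodular costs by discretizing each coordinate and minimizing a convex extension. Axelrod, Liu and Sidford [11] reduced the cost to $\tilde O(M/\varepsilon^6)$ function values for normalized Lipschitz functions. Distributed methods for set functions include [12]. The methods of [10], [11] use function values and need no smoothness, and their query counts grow with $M$. We use smoothness and noisy gradients. To our knowledge, the bounds below are the first gradient complexities for global submodular minimization that do not depend on the dimension.

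The chain itself is not new. Expression (4) is the elastic band used to compute transition paths [13]. The principle that a deeper well invades a shallower one is classical for reaction–diffusion equations [14], and it underlies spatial coupling in coding theory [15]. The closest result is that of Yedla, Jian, Nguyen and Pfister [16] for monotone vector recursions with a potential. They pin the boundary at the desired fixed point and exclude all other fixed points, using a coupling width proportional to the dimension. Here the solution is unknown and the anchors only bracket it. In addition, the coupling is independent of $M$, and approximate stationary points are controlled, which leads to convergence rates under noise. The centroid decomposition in Section V-A follows [1].

## III. MODELING ASSUMPTIONS

The first three assumptions are those of [1], with independence across agents added.

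**Assumption 1 (Strongly connected network).** The matrix $A$ is primitive.

We fix a number $\tau\ge2$ such that

$$
\sum_l\big|[A^t]_{lk}-\theta_l\big|\le4(1-1/\tau)^t\qquad\text{for all }k\text{ and }t\ge0. \tag{5}
$$

Such a number exists, and it can be taken of the order of the mixing time of $A$.

**Assumption 2 (Randomness).** Given the past $\mathcal F_{i-1}$, the data of different agents are independent. For every $\mathcal F_{i-1}$-measurable $\boldsymbol w$, the conditional mean of $\hat{\boldsymbol s}_{k,i}(\boldsymbol w)$ is $s_k(\boldsymbol w)$, and

$$
\mathbb E\big[\|\hat{\boldsymbol s}_{k,i}(\boldsymbol w)-s_k(\boldsymbol w)\|^2\,\big|\,\mathcal F_{i-1}\big]\le\sigma^2+\alpha\|\boldsymbol w-w^o\|^2 .
$$

**Assumption 3 (Lipschitz continuity).** Every $s_k$ is $1$-Lipschitz.

The value one is a normalization, obtained by rescaling the costs and the step-size. It follows that $\nabla J$ is $1$-Lipschitz, and that $g_k$ and $\nabla F$ are $5q^2$-Lipschitz. We write $\zeta=\max_k\|s_k(w^o)\|$.

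The next assumption takes the place of strong monotonicity in [1]. It too concerns only the aggregate.

**Assumption 4 (Submodularity).** There is a cost $J$ satisfying (2) such that

$$
\partial_mJ(w)\ge\partial_mJ(w')\qquad\text{whenever }w\preceq w'\text{ and }w_m=w'_m. \tag{6}
$$

Condition (6) is equivalent to $J(w\vee w')+J(w\wedge w')\le J(w)+J(w')$ for all $w,w'$ [9], [10]. It implies that

$$
T(w)=w-\nabla J(w)\quad\text{is order-preserving.} \tag{7}
$$

Indeed, let $w\preceq w'$. Raising the $m$th entry of $w$ to $w'_m$ increases $\partial_mJ$ by at most $w'_m-w_m$. Raising the remaining entries does not increase it.

**Example 1.** Every cost of one variable is submodular. So is every cost of the form

$$
J(w)=\sum_m f_m(w_m)+\sum_{m,m'}h_{mm'}(w_m-w_{m'})
$$

with arbitrary $f_m$ and convex $h_{mm'}$. Such costs arise when a smooth field is reconstructed with outlier-rejecting losses. Further examples are concave functions of nonnegative linear forms, quadratics with nonpositive off-diagonal coefficients, and sums of all of these. ∎

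We use one of the following two conditions at a time.

**Assumption 5 (Quadratic growth).** For some $\kappa\ge1$ and all $w$,

$$
J(w)-J(w^o)\ge\frac{1}{2\kappa}\|w-w^o\|^2 .
$$

**Assumption 6 (Confinement).** Let $\Pi$ be the projection onto $K=\{w:a\preceq w\preceq b\}$. For all $w$,

$$
\langle\nabla J(w),w-\Pi w\rangle\ge\tfrac12\|w-\Pi w\|^2 .
$$

Under Assumption 6, integration from $\Pi w$ to $w$ gives $J(w)\ge J(\Pi w)$. A global minimizer therefore exists in $K$. It need not be unique.

**Example 2 (Failure of the centralized recursion).** Let $f(0)=0$. Let $f'(t)$ equal $t+1$, $-t$, $-t/2$ and $(t-1)/2$ on the four successive intervals separated by $-\frac12,0,\frac12$. The local minima are $f(-1)=-\frac14$ and $f(1)=-\frac18$. We have $f(t)+\frac14\ge(t+1)^2/4$ for $t\le0$, and

$$
f(t)+\tfrac14\ge\tfrac18\big(1+(t-1)^2\big)\ge\tfrac1{40}(t+1)^2\qquad\text{for }t\ge0 .
$$

For any signs $\epsilon_m$, the cost $J(w)=\sum_mf(\epsilon_mw_m)$ thus satisfies Assumptions 4 and 5 with $\kappa=20$. It has $2^M$ local minima, and the box $[-1,1]^M$ gives $R^2=4M$.

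Gradient descent with step-size at most one preserves each inequality $\epsilon_mw_m\ge0$. Suppose the signs are uniformly random and independent of the starting point. By Hoeffding's inequality, the squared error stays at least $M/4=R^2/16$ forever, except with probability $e^{-M/8}$. Exponentially many independent restarts are therefore needed to go below this level. ∎

**Remark 1 (Box constraints).** Assumption 6 covers any submodular $J_0$ with $1$-Lipschitz gradient on a box $[a_0,b_0]$ with sides $r_m>0$. By (7), $|\partial_mJ_0|$ is at most

$$
G_m=r_m+|\partial_mJ_0(a_0)|+|\partial_mJ_0(b_0)| .
$$

Let $a=0$ and $b_m=5\max\{r_m,\sqrt{r_mG_m}\}$. Let $\varphi_m(w)=a_{0,m}+r_m(3x^2-2x^3)$, where $x=(\Pi w)_m/b_m$. The gradient of $J_0\circ\varphi$ has Lipschitz constant at most $(9/4+6)/25<1/2$. Hence $J_0(\varphi(w))+\frac14\|w-\Pi w\|^2$ has a $1$-Lipschitz gradient, satisfies Assumptions 4 and 6, and has the same minimum value as $J_0$. Moreover,

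$$
R^2\lesssim\|r\|^2+\|r\|\big(\|\nabla J_0(a_0)\|+\|\nabla J_0(b_0)\|\big). \qquad ∎
$$

## IV. LEARNING BEHAVIOR: OVERVIEW OF MAIN RESULTS

The first conclusion concerns limit points. Under quadratic growth, a coupling $q$ of order $\kappa$ places the middle block of every stationary chain exponentially close to $w^o$ (Theorem 1).

The second conclusion is that the three phases identified in [1] persist, and now end at the global minimizer (Theorems 2 and 3).

- **Transient Phase I.** The agents agree on a common chain, on the time scale $\tau$.
- **Transient Phase II.** The error of the middle block is bounded by a geometric sequence with ratio $1-\mu/(80\kappa n)$, whatever the initial state and the number of local minima.
- **Steady-State Phase.** For $\alpha=0$, the leading term in the MSE bound is $\kappa^2n^2\mu\|p\|^2\sigma^2$. The bias due to the anchors is negligible once $n$ is of order $\kappa^3\log^2(\kappa/\mu)$.

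The third conclusion is that quadratic growth is not needed to learn the minimum value (Theorem 4).

The dimension $M$ enters none of these bounds, except insofar as it affects the Euclidean quantities $R,\sigma,\zeta$ and the initial error. The same is true in the convex theory.

## V. STUDY OF ERROR DYNAMICS

In this section and in the proofs, we translate the coordinates and the cost so that $w^o=0$ and $J(w^o)=0$. Then $\nabla J(0)=0$ and $\|a\|^2+\|b\|^2\le R^2$.

### A. Error Quantities

Define the centroid and two mean-square quantities by

$$
\boldsymbol x_i=\sum_k\theta_k\boldsymbol u_{k,i},\qquad
Y_i=\max_k\mathbb E\|\boldsymbol u_{k,i}-\boldsymbol x_i\|^2,\qquad
Z_i=\max_k\sum_{j=1}^n\mathbb E\|(\boldsymbol u_{k,i})_j-w^o\|^2 .
$$

We assume $Z_0<\infty$. The centroid is close to a perturbed gradient recursion for $F$.

**Lemma 1 (Error dynamics).** Let Assumptions 1–4 hold, and let $\mu\le1/(5q^2)$. Then $\boldsymbol x_i=\boldsymbol z_i+\boldsymbol\xi_i$, where $\boldsymbol\xi_0=0$ and

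$$
\boldsymbol z_i=\boldsymbol z_{i-1}-\mu\big(\nabla F(\boldsymbol z_{i-1})+\boldsymbol f_i\big). \tag{8}
$$

Moreover,

$$
\mathbb E\|\boldsymbol f_i\|^2\lesssim\mathbb E\|\boldsymbol\xi_{i-1}\|^2+q^4Y_{i-1}, \tag{9}
$$

$$
\mathbb E\|\boldsymbol\xi_i\|^2\le\mu^2\|p\|^2\sum_{t=1}^i(1-\mu)^{i-t}(n\sigma^2+\alpha Z_{t-1}), \tag{10}
$$

$$
Y_i\lesssim(1-\tfrac1\tau)^iY_0+\mu^2\tau\sum_{t=1}^i(1-\tfrac1\tau)^{i-t}\big[n(\sigma^2+\zeta^2)+q^4R^2+(q^4+\alpha)Z_{t-1}\big]. \tag{11}
$$

*Proof:* See Appendix A. ∎

### B. Running Maxima

For arbitrary vectors $u_0,\dots,u_{n+1}$, define the residuals

$$
e_j=\nabla J(u_j)-q^2(u_{j+1}-2u_j+u_{j-1}),\qquad1\le j\le n. \tag{12}
$$

When the anchors are $a$ and $b$, these are the blocks of $\nabla F(u)$. A chain with zero residual is a discrete solution of $q^2u''=\nabla J(u)$, an equation that conserves $J(u)-\frac{q^2}2\|u'\|^2$. Submodularity passes one side of this conservation law to the running maximum of the chain. Crucially, the maximum may be started at *any* point above the left anchor, including the unknown minimizer.

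**Lemma 2 (Running-maximum inequality).** Let Assumptions 3 and 4 hold, and let $w\succeq u_0$. Put $\gamma_0=w$, $\gamma_j=\gamma_{j-1}\vee u_j$ and $\delta_j=\gamma_j-\gamma_{j-1}$. Then, for $1\le j\le n$,

$$
q^2(\delta_{j+1,m}-\delta_{j,m})\ge\partial_mJ(\gamma_j)-e_{j,m}\qquad\text{whenever }\delta_{j,m}>0, \tag{13}
$$

$$
2\big[J(\gamma_j)-J(w)\big]\le q^2\|\delta_{j+1}\|^2+\sum_{l=1}^j\big(2\|\delta_l\|^2+\|e_l\|^2\big). \tag{14}
$$

*Proof:* See Appendix B. ∎

A monotone sequence cannot keep large increments for long without growing. Together with (14), this gives the main estimate.

**Lemma 3 (One-sided error bound).** Let Assumptions 3–5 hold. Put $q=\lceil48\kappa\rceil$ and $\beta=(1+q^{-2})^{-1}$. If $u_0\preceq w^o$ and $u_{n+1}\preceq w^o$, then

$$
\|(u_j-w^o)^+\|^2\le4\kappa\sum_{l=1}^n\beta^{(l-j)^+}\|e_l\|^2,\qquad 1\le j\le n. \tag{15}
$$

*Proof:* See Appendix C. ∎

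## VI. TRANSIENT ANALYSIS

In Sections VI-A to VI-C, Assumptions 1–5 hold, $q=\lceil48\kappa\rceil$ and $n\ge q$. We write

$$
d_j=\min\{j-1,\,n-j\},\qquad \chi_j=\exp\Big(-\frac{d_j}{32q\sqrt{\kappa n}}\Big),\qquad \nu=\frac{\mu}{40\kappa n}.
$$

For the middle block $j=\lceil n/2\rceil$, we have $\chi_j\le\exp(-c\sqrt{n/\kappa^3})$.

### A. Limit Points

**Theorem 1 (No spurious stationary chains).** Every chain $u$ satisfies

$$
\|u_j-w^o\|^2\le16\kappa\|\nabla F(u)\|^2+8\kappa q^4R^2e^{-d_j/(2q^2)},\qquad1\le j\le n.
$$

*Proof:* Replace the right anchor by $w^o=0$. This adds $q^2b$ to $e_n$, so Lemma 3 gives

$$
\|u_j^+\|^2\le8\kappa\big(\|\nabla F(u)\|^2+q^4\|b\|^2\beta^{n-j}\big).
$$

The cost $J(-w)$ satisfies the same assumptions. Apply the bound to this cost and to the *mirrored* chain $(-u_{n+1-j})_j$. This controls $(-u_j)^+$, with $\|a\|^2\beta^{j-1}$ in the last term. Add the two bounds and use $\beta\le e^{-1/(2q^2)}$. ∎

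### B. Convergence of the Reference Recursion

The function $F$ is not convex, and it may have many stationary points that differ near the anchors. Nevertheless, the interior of the chain behaves as it would in a stable linear recursion.

**Theorem 2 (Global geometric convergence).** Let $\mu\le1/(24q^2)$. Let $z_i$ obey (8), with any initial chain and any perturbations $f_i$. Then, for all $i$ and $j$,

$$
\begin{aligned}
\|(z_i)_j-w^o\|^2\lesssim{}&\kappa^3(1-\nu)^i\sum_l\|(z_0)_l-w^o\|^2\\
&+\kappa\mu\sum_{t=1}^i(1-\nu)^{i-t}\|f_t\|^2+\kappa^6nR^2\chi_j .
\end{aligned}\tag{16}
$$

With $\chi_j$ replaced by one, the same bound holds for $\sum_j\|(z_i)_j-w^o\|^2$.

*Proof:* See Appendix D. ∎

### C. Mean-Square Stability

**Theorem 3 (Learning curve of every agent).** There is an absolute constant $c>0$ with the following property. Let

$$
0<\mu\le\frac{c}{\kappa^5n\tau(1+\alpha)}, \tag{17}
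$$

and put $B^2=\kappa^6R^2+\sigma^2+\zeta^2$. From any initial state, strategy (1), (3) satisfies, for every agent $k$, block $j$ and time $i$,

$$
\begin{aligned}
\mathbb E\|(\boldsymbol u_{k,i})_j-w^o\|^2\lesssim{}&\kappa^3\Big(1-\frac{\mu}{80\kappa n}\Big)^iZ_0+\kappa^2n^2\mu\|p\|^2(\sigma^2+\alpha B^2)\\
&+\kappa^{10}n^2(1+\alpha)\mu^2\tau^2B^2+\kappa^6nR^2\chi_j .
\end{aligned}\tag{18}
$$

The disagreement among the agents satisfies

$$
Y_i\lesssim(1-1/\tau)^iY_0+\kappa^4(1+\alpha)\mu^2\tau^2(\kappa^3Z_0+nB^2). \tag{19}
$$

*Proof:* See Appendix E. ∎

### D. Costs without Quadratic Growth

If several wells have nearly equal depth, a stationary chain can oscillate among them, and many of its blocks can have a high cost. Running maxima remove these oscillations. Define the excess risk

$$
\mathrm{ER}(u)=\frac1n\sum_{j=1}^nJ(\Pi u_1\vee\dots\vee\Pi u_j)-J(w^o).
$$

An agent attains it in expectation by reporting the running maximum up to a uniformly random index. No function values are needed. Below, $\Pi u$ denotes blockwise projection.

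**Theorem 4 (General submodular costs).** Let Assumptions 1–4 and 6 hold, with $q\ge2$ and $n=q^2$.

(a) Every chain satisfies

$$
\mathrm{ER}(u)\le\frac{9R^2}{q}+2\|\nabla F(\Pi u)\|^2\le\frac{9R^2}{q}+242q^4\|\nabla F(u)\|^2. \tag{20}
$$

(b) Let all agents start from the chain $u_j=a+\frac{j}{n+1}(b-a)$, and let $\mu\le c/(q^4\tau(1+\alpha))$. Then, for every agent $k$ and horizon $I\ge1$,

$$
\begin{aligned}
\frac1I\sum_{i=0}^{I-1}\mathbb E\,\mathrm{ER}(\boldsymbol u_{k,i})\lesssim{}&\frac{R^2}{q}+\frac{q^6R^2}{\mu I}+q^8\mu\|p\|^2(\sigma^2+\alpha R^2)\\
&+q^{14}(1+\alpha)\mu^2\tau^2(R^2+\sigma^2+\zeta^2).
\end{aligned}\tag{21}
$$

*Proof:* See Appendix F. ∎

### E. Interpretation of Results

The case of a single agent with exact gradients is of independent interest.

**Corollary 1 (Dimension-free gradient complexity).** Let $J$ be submodular with $1$-Lipschitz gradient, and let $0<\varepsilon\le1/2$. Gradient descent on $F$ gives:

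(a) under Assumption 5, a point within distance $\varepsilon R$ of $w^o$, after $O(\kappa^9\log^5(\kappa/\varepsilon))$ evaluations of $\nabla J$;

(b) under Assumption 6, a random point with expected excess cost at most $\varepsilon R^2$, after $O(\varepsilon^{-7})$ evaluations of $\nabla J$.

*Proof:* For (a), start all blocks at $a$ and apply Theorem 2 with $f_i=0$ and $\mu=1/(24q^2)$. It suffices to take $n=O(\kappa^3\log^2(\kappa/\varepsilon))$ and $O(\kappa^3n\log(\kappa/\varepsilon))$ iterations. Each iteration uses $n$ gradients.

For (b), start as in Theorem 4(b), with $\mu=1/(5q^2)$. Each new block is a convex combination of $u_{j-1},u_j,u_{j+1}$ and $T(u_j)$. Appendix F shows that $T(K)\subseteq K$, so the chain stays in $K^n$. It also shows that the initial value of $F-nJ(w^o)$ is at most $nR^2$. The descent inequality then bounds the sum of $\|\nabla F\|^2$ over all iterations by $10q^4R^2$. By (20), the average excess risk over $q^5$ iterations is at most $29R^2/q$. Take $q=\lceil29/\varepsilon\rceil$. ∎

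In Example 2, a fixed relative accuracy is therefore reached with a number of gradients that does not depend on $M$.

For the statistical meaning of (18), let $\alpha=0$ and fix a large horizon $i$. Take $n$ to be a sufficiently large multiple of $\kappa^3\log^2i$, and let $\mu=160\kappa n(\log i)/i$. The middle block of every agent then has MSE

$$
O\Big(\frac{\kappa^{12}\sigma^2\|p\|^2\log^7i}{i}\Big)+\tilde O(i^{-2}),
$$

where the second term hides logarithms and problem parameters. The mixing time does not enter the leading term. For uniform $p$, this term is $\sigma^2/(Ni)$ up to powers of $\kappa$ and logarithms. No centralized estimator improves on the order $\sigma^2/(Ni)$ uniformly over our class, because the class contains the estimation of a Gaussian mean.

Finally, (18) holds from every initial state. Suppose the data change abruptly, the assumptions continue to hold, and the minimizer jumps to another well in the box. The same bound then applies afresh, so the network finds the new global minimizer without being restarted.

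## VII. CONCLUSION

For smooth submodular costs, an anchored chain reduces global minimization to finding a stationary point, with no dependence on the dimension. As a result, the three-phase learning behavior of strongly convex networks extends to costs with exponentially many local minima, over every strongly connected topology. The method needs a box containing the solution and, for geometric rates, an upper bound on $\kappa$. The constants and exponents are large, and we do not claim that they are sharp. The optimal exponents, and the exact first-order constant in the steady-state error, remain open.

## APPENDIX A: PROOF OF LEMMA 1

Since $A\theta=\theta$ and $p=A_2\theta$, recursion (1) gives

$$
\boldsymbol x_i=\boldsymbol x_{i-1}-\mu\big(\nabla F(\boldsymbol x_{i-1})+\boldsymbol h_i+\boldsymbol v_i\big), \tag{22}
$$

where

$$
\boldsymbol h_i=\sum_kp_k\big[g_k(\boldsymbol\phi_{k,i-1})-g_k(\boldsymbol x_{i-1})\big],\qquad
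\boldsymbol v_i=\sum_kp_k(\hat{\boldsymbol g}_{k,i}-g_k)(\boldsymbol\phi_{k,i-1}).
$$

Each $\boldsymbol\phi_{k,i-1}$ is a convex combination of the states. By Assumptions 2 and 3, $\boldsymbol v_i$ has zero conditional mean, and

$$
\mathbb E\|\boldsymbol h_i\|^2\le25q^4Y_{i-1},\qquad
\mathbb E\|\boldsymbol v_i\|^2\le\|p\|^2(n\sigma^2+\alpha Z_{i-1}). \tag{23}
$$

Let $(\mathcal Lu)_j=2u_j-u_{j-1}-u_{j+1}$, with zero boundary values. This symmetric operator has its spectrum in $[0,4]$. Define

$$
\boldsymbol\xi_i=(1-\mu)\boldsymbol\xi_{i-1}-\mu q^2\mathcal L\boldsymbol\xi_{i-1}-\mu\boldsymbol v_i .
$$

The linear part has norm at most $1-\mu$, and the cross term with $\boldsymbol v_i$ has mean zero. This proves (10). Subtracting this recursion from (22) gives (8), with

$$
(\boldsymbol f_i)_j=\nabla J((\boldsymbol x_{i-1})_j)-\nabla J((\boldsymbol z_{i-1})_j)-(\boldsymbol\xi_{i-1})_j+(\boldsymbol h_i)_j .
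$$

Thus $\|\boldsymbol f_i\|\le2\|\boldsymbol\xi_{i-1}\|+\|\boldsymbol h_i\|$, which proves (9).

Let $P_t=A^t-\theta\mathbf 1^T$. Iterating (1) gives

$$
\boldsymbol u_{k,i}-\boldsymbol x_i=\sum_l[P_i]_{lk}(\boldsymbol u_{l,0}-\boldsymbol x_0)-\mu\sum_{t=1}^i\sum_l[A_2P_{i-t}]_{lk}\,\hat{\boldsymbol g}_{l,t}(\boldsymbol\phi_{l,t-1}).
$$

By (5), the columns of $P_t$ and $A_2P_t$ have $\ell_1$ norm at most $4(1-1/\tau)^t$. Since $\|g_l(0)\|^2\le2n\zeta^2+2q^4R^2$, we also have

$$
\mathbb E\|\hat{\boldsymbol g}_{l,t}(\boldsymbol\phi_{l,t-1})\|^2\lesssim n(\sigma^2+\zeta^2)+q^4R^2+(q^4+\alpha)Z_{t-1}.
$$

Minkowski's inequality, followed by the Cauchy–Schwarz inequality in $t$, proves (11).

## APPENDIX B: PROOF OF LEMMA 2

We have $\gamma_l\succeq u_l$ for $0\le l\le n+1$. If $\delta_{j,m}>0$, then $\gamma_{j,m}=u_{j,m}$. Therefore

$$
\begin{aligned}
q^2(\delta_{j+1,m}-\delta_{j,m})&\ge q^2(u_{j+1,m}-2u_{j,m}+u_{j-1,m})\\
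&=\partial_mJ(u_j)-e_{j,m}\ \ge\ \partial_mJ(\gamma_j)-e_{j,m},
\end{aligned}
$$

where the last step uses (6). This is (13).

Write (13) at index $l$, multiply it by $\delta_{l,m}\ge0$, and sum over $m$. Together with the smoothness of $J$, this gives

$$
\begin{aligned}
J(\gamma_l)-J(\gamma_{l-1})&\le\langle\nabla J(\gamma_l),\delta_l\rangle+\tfrac12\|\delta_l\|^2\\
&\le q^2\langle\delta_{l+1}-\delta_l,\delta_l\rangle+\langle e_l,\delta_l\rangle+\tfrac12\|\delta_l\|^2\\
&\le\tfrac{q^2}2\big(\|\delta_{l+1}\|^2-\|\delta_l\|^2\big)+\|\delta_l\|^2+\tfrac12\|e_l\|^2 .
\end{aligned}
$$

Summing over $l\le j$ proves (14).

## APPENDIX C: PROOF OF LEMMA 3

Apply Lemma 2 with $w=w^o=0$. Since $u_{n+1}\preceq0$, we have $\delta_{n+1}=0$. For $l>n$, set $\gamma_l=\gamma_n$ and $\delta_l=e_l=0$. Define

$$
V_j=\|\gamma_j\|^2,\qquad D_j=\sum_{l\le j}\|\delta_l\|^2,\qquad S_j=\sum_{l\le j}\|e_l\|^2 .
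$$

By (14) and quadratic growth, for every $j\ge1$,

$$
V_j/\kappa\le q^2(D_{j+1}-D_j)+2D_j+S_j. \tag{24}
$$

*Step 1: the increments are small.* Fix $j$ and let $y=T(\gamma_{j+q})$. Then $y\succeq T(0)=0$ and $\|y\|\le2\|\gamma_{j+q}\|$. For $t\le j+q$, property (7) gives

$$
-\nabla J(\gamma_t)=T(\gamma_t)-\gamma_t\preceq y .
$$

This single entrywise bound for all $t$ is what keeps the dimension out of the estimate. It follows from (13) that

$$
\delta_t\preceq\delta_{t+1}+q^{-2}(y+|e_t|),\qquad1\le t\le j+q. \tag{25}
$$

In entries where $\delta_t$ vanishes, (25) holds trivially.

Let $\bar e_m=(\sum_{t\le j+q}e_{t,m}^2)^{1/2}$, so that $\|\bar e\|^2=S_{j+q}$. For $l\le j$ and $0\le h<q$, iterating (25) gives

$$
\delta_l\preceq\delta_{l+h}+y/q+q^{-3/2}\bar e .
$$

Averaging over $h$, we obtain

$$
\delta_l\preceq(\gamma_{j+q}+y)/q+q^{-3/2}\bar e .
$$

Take the inner product with $\delta_l\succeq0$ and sum over $l\le j$. Since $\sum_{l\le j}\delta_l=\gamma_j$ and $V_j\le V_{j+q}$,

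$$
D_j\le\frac{3V_{j+q}}q+\frac{\sqrt{V_{j+q}S_{j+q}}}{q^{3/2}}\le\frac{4V_{j+q}}q+\frac{S_{j+q}}{4q^2}. \tag{26}
$$

*Step 2: summation.* Let $\hat V=\sum_{l\ge j}\beta^{l-j}V_l$, and define $\hat D$ and $\hat S$ likewise. These sums are finite because the sequences are eventually constant. We have

$$
\sum_{l\ge j}\beta^{l-j}(D_{l+1}-D_l)\le(\beta^{-1}-1)\hat D=\hat D/q^2 .
$$

Hence (24) gives $\hat V/\kappa\le3\hat D+\hat S$. Since $\beta^{-q}\le2$, inequality (26) gives $\hat D\le8\hat V/q+\hat S/3$. Thus

$$
\hat V/\kappa\le24\hat V/q+2\hat S\le\hat V/(2\kappa)+2\hat S,
$$

and so $\hat V\le4\kappa\hat S$. Finally,

$$
(1-\beta)\hat V\ge V_j\ge\|u_j^+\|^2,\qquad(1-\beta)\hat S=\sum_l\beta^{(l-j)^+}\|e_l\|^2 .
$$

This proves (15).

## APPENDIX D: PROOF OF THEOREM 2

*Step 1: a dominating recursion.* Let $F_0$ be the cost (4) with both anchors equal to zero. The $l$th block of $u-\mu\nabla F_0(u)$ is

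$$
(1-\mu-2\mu q^2)u_l+\mu T(u_l)+\mu q^2(u_{l-1}+u_{l+1}).
$$

This map is order-preserving and fixes the origin. Let $\bar f_i$ be $|f_i|$ with $q^2b$ added to its last block, and define

$$
y^{(0)}=z_0^+,\qquad y^{(i)}=y^{(i-1)}-\mu\nabla F_0(y^{(i-1)})+\mu\bar f_i .
$$

Since $a\preceq0\preceq b$, induction shows that $y^{(i)}\succeq z_i^+$ for all $i$.

*Step 2: a weighted cost.* Fix $j$, and put

$$
\Lambda=16q\sqrt{\kappa n},\qquad\omega_l=(1+1/\Lambda)^{-(l-j)^+}.
$$

Since $n\ge q$ and $q\le49\kappa$, we have $\Lambda\ge q^2$. Consequently, $\omega_l\beta^{(t-l)^+}\le\omega_t$ for all $l,t$. Let $\langle\cdot,\cdot\rangle_\omega$ and $\|\cdot\|_\omega$ give weight $\omega_l$ to block $l$.

Consider any chain $y\succeq0$ with zero anchors. Write $e=\nabla F_0(y)$ and $\Delta_l=y_l-y_{l-1}$. Summing (15) with the weights $\omega_l$ gives

$$
\|y\|_\omega^2\le4\kappa n\|e\|_\omega^2. \tag{27}
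$$

Define

$$
G^2=q^2\sum_{l=1}^{n+1}\omega_l\|\Delta_l\|^2,\qquad F_\omega(y)=\sum_{l=1}^n\omega_lJ(y_l)+\tfrac12G^2 .
$$

The $l$th block of $\nabla F_\omega(y)$ is $\omega_l(e_l+\eta_l)$, where $\eta_l=q^2(1-\omega_{l+1}/\omega_l)\Delta_{l+1}$. Since $0\le\omega_l-\omega_{l+1}\le\omega_{l+1}/\Lambda$, we have $\|\eta\|_\omega\le qG/\Lambda\le G$.

Take the inner product of $\nabla F_\omega(y)$ with $y$, and use $\|\nabla J(y_l)\|\le\|y_l\|$. This yields

$$
G^2\le\|e\|_\omega\|y\|_\omega+G\|y\|_\omega+\|y\|_\omega^2 .
$$

By (27), it follows that $G^2\le2\|e\|_\omega\|y\|_\omega+3\|y\|^2_\omega\le16\kappa n\|e\|_\omega^2$. Using also $J(y_l)\le\frac12\|y_l\|^2$, we conclude that

$$
\|\eta\|_\omega\le\tfrac14\|e\|_\omega,\qquad F_\omega(y)\le10\kappa n\|e\|_\omega^2. \tag{28}
$$

*Step 3: contraction.* The weights are nonincreasing. For every increment $h$, smoothness therefore gives

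$$
F_\omega(y+h)\le F_\omega(y)+\langle e+\eta,h\rangle_\omega+(\tfrac12+2q^2)\|h\|_\omega^2 .
$$

Take $y=y^{(i-1)}$ and $h=\mu(\bar f_i-e)$. Since $\mu\le1/(24q^2)$, the last term is at most $\frac\mu4(\|e\|_\omega^2+\|\bar f_i\|_\omega^2)$. By (28),

$$
\begin{aligned}
F_\omega(y^{(i)})&\le F_\omega(y)-\tfrac\mu2\|e\|_\omega^2+\tfrac{5\mu}4\|e\|_\omega\|\bar f_i\|_\omega+\tfrac\mu4\|\bar f_i\|_\omega^2\\
&\le F_\omega(y)-\tfrac\mu4\|e\|_\omega^2+2\mu\|\bar f_i\|_\omega^2\\
&\le(1-\nu)F_\omega(y^{(i-1)})+2\mu\|\bar f_i\|_\omega^2 .
\end{aligned}\tag{29}
$$

We also have

$$
F_\omega(y^{(0)})\le3q^2\|z_0\|^2,\qquad
\|\bar f_i\|_\omega^2\le2\|f_i\|^2+2q^4R^2e^{-(n-j)/(2\Lambda)} .
$$

Since $\omega_l=1$ for $l\le j$, quadratic growth gives

$$
\sum_{l\le j}\|(z_i)_l^+\|^2\le2\kappa F_\omega(y^{(i)}).
$$

Iterate (29), and use $q\le49\kappa$ and $\mu/\nu=40\kappa n$. This bounds the last sum by a constant times the right side of (16). The mirrored recursion gives the same bound for the negative parts of the blocks $l\ge j$. Together they prove (16).

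For the final assertion, use $j=n$ for the positive parts and $j=1$ for the negative parts.

## APPENDIX E: PROOF OF THEOREM 3

For small $c$, condition (17) implies $\mu\le1/(24q^2)$, $q^4\mu\tau\le1$ and $\nu\le1/(2\tau)$. Put

$$
\rho=1-\nu/2,\qquad U_i=C_0(\kappa^3\rho^iZ_0+nB^2),
$$

where $C_0\ge1$ is chosen below. Until then, no implicit constant depends on $C_0$ or $c$. For $\nu\le\lambda\le1$, summing a geometric series gives

$$
\sum_{t=1}^i(1-\lambda)^{i-t}U_{t-1}\le2U_i/\lambda. \tag{30}
$$

We prove $Z_i\le U_i$ by induction. It holds for $i=0$. Suppose it holds at all times before $i$. Then (10), (11) and (30) give, for $t\le i$,

$$
\begin{aligned}
\mathbb E\|\boldsymbol\xi_t\|^2&\lesssim\mu\|p\|^2(n\sigma^2+\alpha U_t),\\
Y_t&\lesssim(1-1/\tau)^tY_0+\kappa^4(1+\alpha)\mu^2\tau^2U_t .
\end{aligned}\tag{31}
$$

Apply Theorem 2 to each realization of (8), take expectations, and substitute (9) and (31). The term containing $Y_0\le4Z_0$ contributes at most a constant times

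$$
\kappa\mu q^4Y_0\sum_{t=1}^i(1-\nu)^{i-t}(1-1/\tau)^{t-1}\le2\kappa q^4\mu\tau\rho^iY_0\lesssim\kappa\rho^iZ_0 .
$$

The other terms are summed by (30) with $\lambda=\nu$. Since $\boldsymbol u_{k,i}=\boldsymbol z_i+\boldsymbol\xi_i+(\boldsymbol u_{k,i}-\boldsymbol x_i)$, we obtain

$$
\begin{aligned}
\mathbb E\|(\boldsymbol u_{k,i})_j\|^2\lesssim{}&\kappa^3\rho^iZ_0+\kappa^6nR^2\chi_j\\
&+\kappa^2n\big[\mu\|p\|^2(n\sigma^2+\alpha U_i)+\kappa^8(1+\alpha)\mu^2\tau^2U_i\big].
\end{aligned}\tag{32}
$$

By the last assertion of Theorem 2, the same bound holds for $Z_i$, with one in place of $\chi_j$.

The first line of (32) is at most $U_i/C_0$. By (17), $\|p\|\le1$ and $n\sigma^2\le U_i$, the second line is at most $(c+c^2)U_i$. Choosing $C_0$ large and $c$ small therefore gives $Z_i\le U_i$, which completes the induction. Substituting the definition of $U_i$ into (32) and (31), and using (17) for the transient terms, proves (18) and (19).

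## APPENDIX F: PROOF OF THEOREM 4

Apply Assumption 6 at points that approach $a$ or $b$ from outside $K$ along a coordinate direction. This gives $\nabla J(a)\preceq0\preceq\nabla J(b)$. By (7), $T(K)\subseteq K$, and hence

$$
|\nabla J(w)|\preceq b-a\qquad\text{for }w\in K. \tag{33}
$$

*Part (a).* First let $u\in K^n$. Put

$$
e=\nabla F(u),\qquad \bar e_m=\Big(\sum_le_{l,m}^2\Big)^{1/2},\qquad\Delta_l=u_l-u_{l-1}.
$$

The average of any $q$ consecutive increments $\Delta_l$ is at most $(b-a)/q$ in absolute value. By (12) and (33), $|\Delta_{l+1}-\Delta_l|\preceq q^{-2}(b-a+|e_l|)$. Comparing each increment with the average over a window that contains it, we get

$$
|\Delta_l|\preceq2(b-a)/q+q^{-3/2}\bar e,\qquad1\le l\le n+1 .
$$

Let $\overline u_j=u_0\vee\dots\vee u_j$ and $\underline u_j=u_j\wedge\dots\wedge u_{n+1}$. The increments $\delta_l$ of $\overline u$ satisfy $0\preceq\delta_l\preceq|\Delta_l|$ and add up to $b-a$. Therefore

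$$
D:=\sum_{l=1}^{n+1}\|\delta_l\|^2\le\frac{2R^2}q+\frac{R\|e\|}{q^{3/2}}\le\frac{3R^2}q+\frac{\|e\|^2}{4q^2}. \tag{34}
$$

Let $a\preceq w\preceq\overline u_j$. The running maximum started at $w$ is $w\vee\overline u_l$. It equals $\overline u_j$ at $l=j$, and its increments lie between $0$ and $\delta_l$. Lemma 2 thus gives

$$
J(\overline u_j)-J(w)\le\varepsilon_j:=\tfrac{q^2}2\|\delta_{j+1}\|^2+D+\tfrac12\|e\|^2 .
$$

By (34) and $n=q^2$, the average of $\varepsilon_j$ over $j$ is at most

$$
\tfrac32D+\tfrac12\|e\|^2\le\frac{9R^2}{2q}+\|e\|^2 .
$$

The mirrored chain gives numbers $\varepsilon_j'$, with the same bound on their average, such that $J(\underline u_j)-J(w')\le\varepsilon_j'$ whenever $\underline u_j\preceq w'\preceq b$.

Choose $w=\underline u_j\wedge w^o$ and $w'=\underline u_j\vee w^o$. The first choice is admissible because $\underline u_j\preceq\overline u_j$. By submodularity,

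$$
J(\overline u_j)+J(\underline u_j)-\varepsilon_j-\varepsilon_j'\le J(w)+J(w')\le J(\underline u_j)+J(w^o).
$$

Cancel $J(\underline u_j)$ and average over $j$. Since $\mathrm{ER}(u)=\mathrm{ER}(\Pi u)$ for every chain, this proves the first inequality in (20).

Now let $u$ be arbitrary. The map $w\mapsto w-\Pi w$ is monotone and vanishes at both anchors. The coupling term of $F$ therefore contributes nonnegatively to $\langle\nabla F(u),u-\Pi u\rangle$. Assumption 6 gives

$$
\|u-\Pi u\|\le2\|\nabla F(u)\|. \tag{35}
$$

Hence $\|\nabla F(\Pi u)\|\le11q^2\|\nabla F(u)\|$, which proves the second inequality.

*Part (b).* We have $F\ge0$ and $Y_0=0$. Since $J\le R^2/2$ on $K$,

$$
F(\boldsymbol x_0)\le\frac{nR^2}2+\frac{q^2R^2}{2(n+1)}\le nR^2 .
$$

Let $\Gamma_i=\mathbb E\|\nabla F(\boldsymbol x_i)\|^2$. By (22), smoothness and $5q^2\mu\le1$,

$$
\mathbb EF(\boldsymbol x_i)\le\mathbb EF(\boldsymbol x_{i-1})-\tfrac\mu2\Gamma_{i-1}+\tfrac\mu2\mathbb E\|\boldsymbol h_i\|^2+\tfrac52q^2\mu^2\mathbb E\|\boldsymbol v_i\|^2 .
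$$

Let $\bar\Gamma,\bar Y,\bar Z$ denote averages over the times $0,\dots,I-1$, and put $H=\bar\Gamma+q^4\bar Y$. Summing the last inequality and using (23) gives

$$
\bar\Gamma\lesssim\frac{nR^2}{\mu I}+q^4\bar Y+q^2\mu\|p\|^2(n\sigma^2+\alpha\bar Z).
$$

By (35), $\bar Z\lesssim nR^2+H$. Summing (11) then gives

$$
q^4\bar Y\lesssim q^8(1+\alpha)\mu^2\tau^2\big[n(R^2+\sigma^2+\zeta^2)+H\big].
$$

Combine these inequalities. The coefficient of $H$ on the right is at most a constant times $q^2\mu\alpha+q^8(1+\alpha)\mu^2\tau^2\le c+c^2$. For small $c$, this term can be absorbed into the left side, leaving

$$
H\lesssim\frac{nR^2}{\mu I}+q^2n\mu\|p\|^2(\sigma^2+\alpha R^2)+q^8n(1+\alpha)\mu^2\tau^2(R^2+\sigma^2+\zeta^2).
$$

Finally, $\mathbb E\|\nabla F(\boldsymbol u_{k,i})\|^2\lesssim\Gamma_i+q^4Y_i$. Inequality (20) and $n=q^2$ now give (21).
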